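\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\KL}{D_{\mathsf{KL}}}
\newcommand{\Ham}{d_{\mathsf{Ham}}}
\newcommand{\stepa}[1]{\overset{\rm (a)}{#1}}
\newcommand{\stepb}[1]{\overset{\rm (b)}{#1}}

\begin{document}

\title{A Short Proof of the Han--\"Ozg\"ur--Weissman Lower Bounds for Distributed Parameter Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the estimation of a $d$-dimensional parameter from $n$ independent samples, each held by a sensor that may write $k$ bits on a shared blackboard. Han, \"Ozg\"ur and Weissman proved two general minimax lower bounds for this problem. In the first, the score has finite variance and the budget enters through $2^k$. In the second, the score is sub-Gaussian and the budget enters through $k$. We give one short, self-contained proof of both, under the original hypotheses and with explicit constants.

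The proof removes the interaction before making any estimate of the divergence between two transcript distributions. This divergence is exactly an average of sums of divergences of single $k$-bit quantizers, and a single quantizer is controlled by the maximum of $2^k$ projections of the score. The two theorems are then two cases of the bound of a maximum by a sum. The weighted sums over the protocol tree, the two geometric inequalities and the separate argument for approximately regular models are no longer needed.
\end{abstract}

\tableofcontents

\section{Introduction}
When data are collected by many devices, the statistician often sees only a few bits about each observation. Lower bounds for this setting quantify the resulting loss of accuracy. They are hardest to prove when the devices may interact freely, because a device can then speak many times and adapt each bit to everything said before.

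We work in the following model. There are $n$ sensors, and sensor $i$ holds the sample $X_i\in\calX$, where
\begin{align*}
X_1,\dots,X_n\overset{i.i.d.}{\sim}P_\theta,\qquad \theta\in\Theta\subseteq\bR^d .
\end{align*}
In a \emph{blackboard protocol}, the string currently on the board determines whether the protocol stops and, if not, which sensor speaks next. That sensor appends one bit, which is a measurable function of its sample and of the string. No sensor writes more than $k\ge1$ bits in any execution. The final string $Y$ is the \emph{transcript}, and an estimator $\widehat\theta(Y)$ takes values in an action space $\mathcal A$. The protocol and the estimator may also use public and private randomness independent of the samples. For a loss $L:\Theta\times\mathcal A\to\bR_+$, the quantity of interest is
\begin{align*}
R^\star\triangleq\inf_{\Pi_{\mathsf{BB}}}\inf_{\widehat\theta}\sup_{\theta\in\Theta}\bE_\theta[L(\theta,\widehat\theta)],
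\end{align*}
where the first infimum is over all such protocols.

The main results of Han, \"Ozg\"ur and Weissman \cite[Theorems 1 and 2]{HOW} are two lower bounds on $R^\star$. We prove both in full, using three simplifications:
\begin{enumerate}
\item Once the other samples are fixed, the protocol acts on the sample of one sensor as a quantizer with at most $2^k$ cells. We show that the divergence between transcripts is given \emph{exactly} by these quantizers. The rest of the analysis concerns one sample and one partition.
\item We bound the contribution of a partition by the expected maximum of $2^k$ squared projections of the score. This one step serves for all tail conditions.
\item We treat regular and approximately regular models together. Conditioning on the regular part of the sample space costs a factor $(1-\alpha)^n$ in the risk, and the normalizing constants cancel in the divergence. This also improves on the additive error $4n\alpha$ in \cite{HOW}.
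\end{enumerate}

\subsection{Related Work}
The closest work is \cite{HOW} itself, which contains the only proof we know of the two theorems in this generality. From it we keep the use of Assouad's lemma \cite{Assouad} with the Bretagnolle--Huber inequality \cite{BH}, a route which \cite{HOW} attributes to the treatment of discrete distributions by Acharya et al.\ \cite{ACLST}. Splitting the log-likelihood ratio over the sensors, bounding divergences by squared conditional means, and projecting a conditional mean on its own direction also appear in \cite{HOW}. Section~\ref{sec.compare} lists what changes. The rectangle property of protocols \cite{KN} and the moment bound for a finite maximum \cite[Section 2.2]{VW} are textbook facts, and we include their proofs.

The idea of studying an interactive protocol one sensor at a time comes from communication complexity. Braverman et al.\ \cite{BGMNW} used an inequality of Jayram \cite{Jayram} to bound the squared Hellinger distance between transcripts by a constant times a sum of single-sensor terms. Joseph et al.\ \cite{JMNR} built on this to show that interaction does not help in locally private testing of simple hypotheses. Acharya et al.\ \cite{ACST} combined Jayram's inequality with Assouad's method in a general framework, which covers fully interactive protocols and needs no lower bound on likelihood ratios. Their explicit bounds assume exactly orthogonal perturbations, and they control total variation instead of giving the exponential form below. Our Lemma~\ref{lemma.partition} is a Kullback--Leibler counterpart of these single-sensor reductions. It is an identity, and it does not need Jayram's inequality.

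Another approach goes through Fisher information. Barnes, Han and \"Ozg\"ur \cite{BHO} expressed the Fisher information of a quantized sample through the centroids of the cells and applied the van Trees inequality. Barnes and \"Ozg\"ur \cite{BO} extended this to mutual information constraints, and Chen and \"Ozg\"ur \cite{CO} to $\ell_q$ losses. These works use an additive decomposition of the Fisher information of a transcript, which is the infinitesimal form of the decomposition used here. They require a continuous prior and control of the score throughout its support. They therefore do not yield the theorems of \cite{HOW}, where the loss is general and the score is controlled at finitely many parameters only.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. Logarithms are natural. Deleting coordinate $i$ of $x$ gives $x_{-i}$, flipping coordinate $j$ of a sign vector $u$ gives $u^{\oplus j}$, and $\Ham$ is the Hamming distance. A \emph{$k$-bit partition} is a partition $\calP$ of $\calX$ into at most $2^k$ measurable cells. The Kullback--Leibler (KL) divergence is $\KL$, and its quantized version for probability measures $\mu\ll\nu$ is
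\begin{align*}
D_{\calP}(\mu\|\nu)\triangleq\sum_{A\in\calP}\mu(A)\log\frac{\mu(A)}{\nu(A)} .
\end{align*}
Cells with $\mu(A)=0$ are omitted from all sums and maxima. Finally, $\|Z\|_{\psi_2(P)}$ is the infimum of the $t>0$ with $\bE_P[\exp(Z^2/t^2)]\le2$.

\subsection{Organization}
Section~\ref{sec.main} states the hypotheses and the theorems. Section~\ref{sec.rep} reduces the problem to a single partition, and Section~\ref{sec.max} bounds the contribution of that partition. Section~\ref{sec.discussion} interprets the reduction and compares the two proofs. The appendices prove the three standard lemmas that we use, so the argument depends on no outside result.

\section{Main Results}\label{sec.main}
\subsection{Assumptions}
The following hypothesis is called \emph{$(d,d_0,\delta,\kappa,\varepsilon,\alpha)$-approximate regularity} in \cite{HOW}. Here $1\le d_0\le d$, $\delta,\kappa,\varepsilon\ge0$ and $0\le\alpha<1$.

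\begin{assumption}\label{assump}
There are parameters $\theta_u\in\Theta$ indexed by $u\in\{\pm1\}^{d_0}$, with distributions $P_u\triangleq P_{\theta_u}$ and score functions $S_u:\calX\to\bR^d$, and a measurable set $\calX_0\subseteq\calX$, such that the following hold for all $u,u'\in\{\pm1\}^{d_0}$ and $j\in[d_0]$.
\begin{enumerate}
\item \textbf{Grid}: the $d\times d_0$ matrix $M_u$ whose $j$-th column is $\theta_{u^{\oplus j}}-\theta_u$ satisfies $\|M_u\|_{\mathsf{op}}\le2\delta$.
\item \textbf{Separation}: $L(\theta_u,a)+L(\theta_{u'},a)\ge\kappa\,\Ham(u,u')$ for every $a\in\mathcal A$.
\item \textbf{Likelihood ratio}: $P_u(\calX_0)\ge1-\alpha$, the function $r_{u,j}\triangleq dP_{u^{\oplus j}}/dP_u-1$ is at least $-1/2$ on $\calX_0$, and
\begin{align*}
\bE_{P_u}\Big[\big(r_{u,j}-(\theta_{u^{\oplus j}}-\theta_u)^\top S_u\big)^2\,\mathbf 1_{\calX_0}\Big]\le\varepsilon^2 .
\end{align*}
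\end{enumerate}
\end{assumption}

The regular problems of \cite{HOW} are the case $\calX_0=\calX$, $\alpha=0$. That paper also assumes differentiability in quadratic mean, which defines the score. For our proof, $S_u$ may be any measurable function satisfying the last condition.

\subsection{Main Theorems}
The first two theorems are those of \cite{HOW}, with the unspecified absolute constants there replaced by $1/8$ and $22$.

\begin{theorem}[Finite variance]\label{thm.general}
Suppose that Assumption~\ref{assump} holds and that
$I_0\triangleq\max_u\sup_{\|v\|_2=1}\bE_{P_u}[(v^\top S_u)^2]$ is finite. Then
\begin{align*}
R^\star\ge\frac{\kappa d_0}{8}\left[\exp\left(-22n\left(\frac{2^k\wedge d}{d_0}\,I_0\delta^2+\varepsilon^2\right)\right)-4n\alpha\right].
\end{align*}
\end{theorem}

\begin{theorem}[Sub-Gaussian score]\label{thm.subgaussian}
Suppose that Assumption~\ref{assump} holds and that
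$\Sigma_0\triangleq\max_u\sup_{\|v\|_2=1}\|v^\top S_u\|^2_{\psi_2(P_u)}$ is finite. Then
\begin{align*}
R^\star\ge\frac{\kappa d_0}{8}\left[\exp\left(-22n\left(\frac{k\wedge d}{d_0}\,\Sigma_0\delta^2+\varepsilon^2\right)\right)-4n\alpha\right].
\end{align*}
\end{theorem}

We derive both from a bound that involves no tail condition. Define
\begin{align}\label{eq.gamma}
\Gamma_k\triangleq\max_u\ \sup_{v_1,\dots,v_{2^k}}\ \bE_{P_u}\Big[\max_{\ell\in[2^k]}(v_\ell^\top S_u)^2\Big],
\end{align}
where the $v_\ell$ range over the closed unit ball of $\bR^d$. In words, $k$ bits can name one of $2^k$ directions fixed in advance, and $\Gamma_k$ measures how much of the score lies along the best of them.

\begin{theorem}[Arbitrary score]\label{thm.master}
Under Assumption~\ref{assump},
\begin{align*}
R^\star\ge\frac{\kappa d_0}{8}\,(1-\alpha)^n\exp\left(-\frac{n}{1-\alpha}\left(\frac{8\delta^2\Gamma_k}{d_0}+2\varepsilon^2\right)\right).
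\end{align*}
\end{theorem}

\subsection{Applications}
The lower bounds of \cite{HOW} for the multinomial, product Bernoulli, dense Gaussian and logistic models are deduced there from the statements of Theorems~\ref{thm.general} and~\ref{thm.subgaussian}, and we do not repeat those deductions. (Their sparse Gaussian bound for simultaneous protocols has a separate proof and is not our subject.) We record instead what our proof gives for other tails. For real $q\ge1$, let
\begin{align*}
J_q\triangleq\max_u\sup_{\|v\|_2=1}\big(\bE_{P_u}|v^\top S_u|^{2q}\big)^{1/q},\qquad\text{so that } J_1=I_0 .
\end{align*}

\begin{corollary}[Higher moments]\label{cor.moments}
For every $q\ge1$ with $J_q<\infty$, Theorem~\ref{thm.general} remains true with $(2^k\wedge d)I_0$ replaced by $2^{k/q}J_q$.
\end{corollary}

For example, a bound on fourth moments reduces $2^k$ to $2^{k/2}$. If $J_q\le\sigma^2q^{2/p}$ for all $q\ge1$, then the choice $q=k$ gives $2\sigma^2k^{2/p}$. This is the dependence on $k$ that \cite{BHO} obtained for squared loss under a $\psi_p$ condition.

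\section{Representation of Blackboard Protocols by Partitions}\label{sec.rep}
We will bound the average risk over $\theta_U$, with $U$ uniform on $\{\pm1\}^{d_0}$. For a randomized scheme, this average is a mixture of the same averages for the deterministic schemes obtained by fixing all the randomness. We may therefore take the protocol and the estimator to be deterministic, so that $Y=Y(X_1,\dots,X_n)$ is a function with finitely many values.

\subsection{Partition representation of the divergence}
Let $Q_\mu$ denote the law of $Y$ when the samples are i.i.d.\ with law $\mu$. For fixed $x_{-i}$, let $\calP_i(x_{-i})$ be the partition of $\calX$ into the nonempty level sets of $x_i\mapsto Y(x_1,\dots,x_n)$. The next lemma is all that we use about protocols.

\begin{lemma}\label{lemma.partition}
Each $\calP_i(x_{-i})$ is a $k$-bit partition. Moreover, for all probability measures $\mu\ll\nu$ on $\calX$,
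\begin{align}\label{eq.identity}
\KL(Q_\mu\|Q_\nu)=\sum_{i=1}^n\bE_{X_{-i}\sim\mu^{\otimes(n-1)}}\big[D_{\calP_i(X_{-i})}(\mu\|\nu)\big].
\end{align}
\end{lemma}

\begin{proof}
Pad the bits written by sensor $i$ with zeros to length $k$. From this string and $x_{-i}$ one can replay the whole execution. Hence at most $2^k$ transcripts are possible for each $x_{-i}$.

For a transcript $y$, let $A_i(y)$ be the set of samples with which sensor $i$ would write the next bit of $y$ after every prefix of $y$ at which it has the turn. The protocol outputs $y$ if and only if no sensor deviates from $y$, so
\begin{align}\label{eq.rectangle}
\{x\in\calX^n:Y(x)=y\}=A_1(y)\times\dots\times A_n(y).
\end{align}
Thus $Q_\mu(y)=\prod_i\mu(A_i(y))$, and likewise for $\nu$. With $(X_1,\dots,X_n)\sim\mu^{\otimes n}$, it follows that
\begin{align*}
\KL(Q_\mu\|Q_\nu)=\sum_{i=1}^n\bE\left[\log\frac{\mu(A_i(Y))}{\nu(A_i(Y))}\right].
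\end{align*}
By \eqref{eq.rectangle}, $A_i(Y)$ is precisely the cell of $\calP_i(X_{-i})$ that contains $X_i$. Given $X_{-i}$, the sample $X_i$ falls in the cell $A$ with probability $\mu(A)$. So the conditional expectation of the $i$-th logarithm given $X_{-i}$ is $D_{\calP_i(X_{-i})}(\mu\|\nu)$.
\end{proof}

\subsection{Minimax lower bound}
We use Assouad's lemma in the following standard form, proved in Appendix~\ref{app.assouad}.

\begin{lemma}\label{lemma.assouad}
Under the separation condition, any distributions $(Q_u)_{u\in\{\pm1\}^{d_0}}$ on a finite set and any estimator $\widehat\theta$ defined on that set satisfy
\begin{align*}
\bE_U\bE_{Q_U}[L(\theta_U,\widehat\theta)]\ge\frac{\kappa d_0}{8}\exp\bigg(-\frac1{d_0}\max_u\sum_{j=1}^{d_0}\KL(Q_u\|Q_{u^{\oplus j}})\bigg).
\end{align*}
\end{lemma}

Let $\mu_u\triangleq P_u(\,\cdot\mid\calX_0)$. The likelihood ratio condition gives $\mu_u\ll\mu_{u^{\oplus j}}$ and the inequality of measures
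\begin{align}\label{eq.domination}
(1-\alpha)\,\mu_u\le\mathbf 1_{\calX_0}P_u .
\end{align}
Since $L\ge0$, the risk under $P_u^{\otimes n}$ is at least $(1-\alpha)^n$ times the risk under $\mu_u^{\otimes n}$. Apply Lemma~\ref{lemma.assouad} with $Q_u=Q_{\mu_u}$. The random partitions in \eqref{eq.identity} do not depend on $\nu$, so the sum over $j$ can be taken inside the expectation there. This gives
\begin{align}\label{eq.target}
R^\star\ge\frac{\kappa d_0}{8}(1-\alpha)^n\exp\left(-\frac{nT}{d_0}\right),\qquad
T\triangleq\max_u\,\sup_{\calP}\,\sum_{j=1}^{d_0}D_{\calP}(\mu_u\|\mu_{u^{\oplus j}}),
\end{align}
where the supremum is over $k$-bit partitions. The quantity $T$ involves neither $n$ nor the protocol.

\section{Lower Bounds via a Maximal Inequality}\label{sec.max}

\subsection{Proof of Theorem \ref{thm.master} via a single partition}\label{sec.single}
Fix $u$ and a $k$-bit partition $\calP$. Write $\mu=\mu_u$, $\nu_j=\mu_{u^{\oplus j}}$ and $r=(r_{u,j})_{j\in[d_0]}$. Define the vectors
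\begin{align*}
m_A\triangleq\bE_\mu[r\mid A]\quad(A\in\calP),\qquad \overline m\triangleq\bE_\mu[r]=\sum_{A}\mu(A)\,m_A .
\end{align*}
All their coordinates are at least $-1/2$, because $\mu(\calX_0)=1$. The probability measure $\nu_j$ is proportional to $(1+r_{u,j})\mu$, so $\nu_j(A)/\mu(A)=(1+m_{A,j})/(1+\overline m_j)$. We have $t-t^2\le\log(1+t)\le t$ for $t\ge-1/2$ (Lemma~\ref{lemma.log}), and therefore
\begin{align}
D_{\calP}(\mu\|\nu_j)&=\log(1+\overline m_j)-\sum_A\mu(A)\log(1+m_{A,j})\nonumber\\
&\le\overline m_j-\sum_A\mu(A)\,(m_{A,j}-m_{A,j}^2)\ =\ \sum_A\mu(A)\,m_{A,j}^2 .\label{eq.cancel}
\end{align}
For each cell, choose a unit vector $w_A\in\bR^{d_0}$ with $w_A^\top m_A=\|m_A\|_2$. Summing \eqref{eq.cancel} over $j$ gives
\begin{align}\label{eq.max}
\sum_{j=1}^{d_0}D_{\calP}(\mu\|\nu_j)\le\sum_A\mu(A)\big(\bE_\mu[w_A^\top r\mid A]\big)^2
\stepa{\le}\sum_A\bE_\mu\big[(w_A^\top r)^2\mathbf 1_A\big]
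\stepb{\le}\bE_\mu\Big[\max_A\,(w_A^\top r)^2\Big],
\end{align}
where (a) is Jensen's inequality and (b) holds because the cells are disjoint.

By the likelihood ratio condition, $r=M_u^\top S_u+\xi$ with $\bE_{P_u}[\|\xi\|_2^2\mathbf 1_{\calX_0}]\le d_0\varepsilon^2$. By the grid condition, $M_uw_A=2\delta v_A$ for some $v_A$ in the unit ball. Hence, pointwise,
\begin{align*}
\max_A\,(w_A^\top r)^2\le8\delta^2\max_A\,(v_A^\top S_u)^2+2\|\xi\|_2^2 .
\end{align*}
There are at most $2^k$ vectors $v_A$. Integrating with respect to $\mu$ and using \eqref{eq.domination} and \eqref{eq.gamma}, we obtain
\begin{align*}
T\le\frac{8\delta^2\Gamma_k+2d_0\varepsilon^2}{1-\alpha}.
\end{align*}
Together with \eqref{eq.target}, this proves Theorem~\ref{thm.master}. \qed

\subsection{Proof of Theorems \ref{thm.general} and \ref{thm.subgaussian} via the maximal inequality}
It remains to bound the maximum in \eqref{eq.gamma} by a sum. This is done in Appendix~\ref{app.max}, with the following result.

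\begin{lemma}[Maximal inequality]\label{lemma.max}
We have $\Gamma_k\le dJ_1$, and $\Gamma_k\le2^{k/q}J_q$ for every $q\ge1$. If $q$ is an integer, then $J_q\le q\Sigma_0$.
\end{lemma}

Taking $q=1$ and $q=k$ gives
\begin{align*}
\Gamma_k\le(2^k\wedge d)\,I_0\qquad\text{and}\qquad\Gamma_k\le2(k\wedge d)\,\Sigma_0 .
\end{align*}
If $\alpha\ge1/4$, the bounds in Theorems~\ref{thm.general} and~\ref{thm.subgaussian} are at most zero and there is nothing to prove. Otherwise $8/(1-\alpha)\le11$. Since $(1-\alpha)^ne^{-x}\ge e^{-x}-n\alpha$ for $x\ge0$, Theorem~\ref{thm.master} yields
\begin{align*}
R^\star\ge\frac{\kappa d_0}{8}\left[\exp\left(-11n\left(\frac{\Gamma_k\delta^2}{d_0}+\varepsilon^2\right)\right)-n\alpha\right].
\end{align*}
Substituting the two bounds on $\Gamma_k$ proves Theorems~\ref{thm.general} and~\ref{thm.subgaussian}. Substituting $\Gamma_k\le2^{k/q}J_q$ proves Corollary~\ref{cor.moments}. \qed

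\section{Discussions}\label{sec.discussion}
\subsection{An Interpretation of the Partition Representation}
Fix a deterministic blackboard protocol and a reference law $\mu$, and consider the following protocol without interaction. Public randomness supplies artificial samples $Z_1,\dots,Z_n$, i.i.d.\ with law $\mu$. Sensor $i$ sends the $k$-bit index of the cell of $\calP_i(Z_{-i})$ that contains $X_i$. The messages are independent given $Z$. So the divergence between the joint laws of $Z$ and the messages, under $\mu$ and under $\nu$, is the right side of \eqref{eq.identity}.

Thus one non-interactive protocol reproduces the divergences from $\mu$ to all alternatives at once. It depends on $\mu$, which the sensors do not know, and interaction can indeed help in estimation \cite{ACST2}. But Lemma~\ref{lemma.assouad} compares each vertex of the cube only with its own neighbors, so the proof is free to use a different protocol at each vertex. This explains why the theorems are no harder for blackboard protocols than for simultaneous ones.

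\subsection{Comparison with the Geometric Approach}\label{sec.compare}
Both proofs start from Assouad's lemma and the rectangle property. They then differ in three places.
\begin{enumerate}
\item In \cite{HOW}, every estimate is made inside a sum over all $2^{nk}$ transcripts, weighted by products over the other sensors. These sums are evaluated with two identities proved by induction on the protocol tree. The identities are needed for the divergence, for the remainder term, and for each of the bounds in $2^k$, $d$ and $k$. Here their counting content is the replay argument in Lemma~\ref{lemma.partition}, and the weighted sums never arise.
\item The proof in \cite{HOW} bounds the centroid of each cell in terms of its probability, with one geometric inequality and one summation argument for each tail condition. In \eqref{eq.max} we sum over the cells first. Their probabilities then disappear, and the tail of the score matters only in Lemma~\ref{lemma.max}.
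\item Approximately regular problems require a second pass in \cite{HOW}. It compares the conditioned and original models in total variation, and then re-establishes the likelihood ratio condition and the bounds $I_0$ and $\Sigma_0$ for the conditioned model. Here the normalizing constant $1+\overline m_j$ drops out in \eqref{eq.cancel}. Only the original likelihood ratios remain, and the hypotheses apply to them as stated.
\end{enumerate}

\appendix
\section{Auxiliary Lemma}
\begin{lemma}\label{lemma.log}
For $t\ge-1/2$, we have $t-t^2\le\log(1+t)\le t$.
\end{lemma}
\begin{proof}
The upper bound follows from concavity. The function $\log(1+t)-t+t^2$ vanishes at $0$, and its derivative $t(1+2t)/(1+t)$ has the sign of $t$ for $t>-1/2$. This gives the lower bound.
\end{proof}

\section{Proof of the Remaining Lemmas}
\subsection{Proof of Lemma \ref{lemma.assouad}}\label{app.assouad}
For distributions $Q,Q'$ on a finite set, the inequalities of Jensen and Cauchy--Schwarz give the Bretagnolle--Huber bound
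\begin{align}\label{eq.BH}
e^{-\KL(Q\|Q')}\le\Big(\sum_y\sqrt{Q(y)Q'(y)}\Big)^2\le2\sum_y\big(Q(y)\wedge Q'(y)\big).
\end{align}
The second step uses $QQ'=(Q\wedge Q')(Q\vee Q')$ and $\sum_y(Q(y)\vee Q'(y))\le2$.

Let $\widehat u(y)$ minimize $u\mapsto L(\theta_u,\widehat\theta(y))$. By separation, $2L(\theta_u,\widehat\theta)\ge\kappa\,\Ham(u,\widehat u)$ for every $u$. Since $U^{\oplus j}$ has the same law as $U$,
\begin{align*}
\bE_U\bE_{Q_U}[L(\theta_U,\widehat\theta)]
&\ge\frac\kappa2\sum_{j=1}^{d_0}\bE_U\big[Q_U(\widehat u_j\ne U_j)\big]
=\frac\kappa4\sum_{j=1}^{d_0}\bE_U\big[Q_U(\widehat u_j\ne U_j)+Q_{U^{\oplus j}}(\widehat u_j=U_j)\big].
\end{align*}
The last bracket is at least $\sum_y(Q_U(y)\wedge Q_{U^{\oplus j}}(y))$, and hence at least $\frac12\exp(-\KL(Q_U\|Q_{U^{\oplus j}}))$ by \eqref{eq.BH}. Jensen's inequality for the average over $j$ completes the proof. \qed

\subsection{Proof of Lemma \ref{lemma.max}}\label{app.max}
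Fix $u$ and vectors $v_1,\dots,v_{2^k}$ in the unit ball, and put $W_\ell=(v_\ell^\top S_u)^2$. All expectations are under $P_u$. Then
\begin{align*}
\bE\max_\ell W_\ell\le\bE\|S_u\|_2^2\le dJ_1
\qquad\text{and}\qquad
\Big(\bE\max_\ell W_\ell\Big)^q\le\bE\sum_\ell W_\ell^q\le2^kJ_q^q .
\end{align*}
Now let $q$ be an integer, let $W=(v^\top S_u)^2$ for a unit vector $v$, and let $s>\Sigma_0$. Since $t^q/q!\le e^t-1$ for $t\ge0$,
\begin{align*}
\bE[W^q]\le q!\,s^q\,\bE[e^{W/s}-1]\le(qs)^q .
\end{align*}
Letting $s\downarrow\Sigma_0$ gives $J_q\le q\Sigma_0$. \qed

\begin{thebibliography}{BGM{\etalchar{+}}16}
\providecommand{\etalchar}[1]{$^{#1}$}

\bibitem[ACLST22]{ACLST}
J.~Acharya, C.~L. Canonne, Y.~Liu, Z.~Sun, and H.~Tyagi.
Interactive inference under information constraints.
\emph{IEEE Transactions on Information Theory}, 2022. arXiv:2007.10976.

\bibitem[ACST22]{ACST2}
J.~Acharya, C.~L. Canonne, Z.~Sun, and H.~Tyagi.
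The role of interactivity in structured estimation.
In \emph{Conference on Learning Theory}, 2022. arXiv:2203.06870.

\bibitem[ACST23]{ACST}
J.~Acharya, C.~L. Canonne, Z.~Sun, and H.~Tyagi.
Unified lower bounds for interactive high-dimensional estimation under information constraints.
In \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2010.06562.

\bibitem[Ass83]{Assouad}
P.~Assouad.
Deux remarques sur l'estimation.
\emph{C. R. Acad. Sci. Paris S\'er. I Math.}, 296:1021--1024, 1983.

\bibitem[BGMNW16]{BGMNW}
M.~Braverman, A.~Garg, T.~Ma, H.~L. Nguyen, and D.~P. Woodruff.
Communication lower bounds for statistical estimation problems via a distributed data processing inequality.
In \emph{ACM Symposium on Theory of Computing}, pages 1011--1020, 2016.

\bibitem[BH79]{BH}
J.~Bretagnolle and C.~Huber.
Estimation des densit\'es: risque minimax.
\emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 47:119--137, 1979.

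\bibitem[BHO20]{BHO}
L.~P. Barnes, Y.~Han, and A.~\"Ozg\"ur.
Lower bounds for learning distributions under communication constraints via Fisher information.
\emph{Journal of Machine Learning Research}, 21(236):1--30, 2020.

\bibitem[BO21]{BO}
L.~P. Barnes and A.~\"Ozg\"ur.
Fisher information and mutual information constraints.
arXiv:2102.05802, 2021.

\bibitem[CO24]{CO}
W.-N. Chen and A.~\"Ozg\"ur.
$L_q$ lower bounds on distributed estimation via Fisher information.
arXiv:2402.01895, 2024.

\bibitem[HOW21]{HOW}
Y.~Han, A.~\"Ozg\"ur, and T.~Weissman.
Geometric lower bounds for distributed parameter estimation under communication constraints.
\emph{IEEE Transactions on Information Theory}, 2021. arXiv:1802.08417. We refer to this revised version, not to the COLT 2018 version.

\bibitem[Jay09]{Jayram}
T.~S. Jayram.
Hellinger strikes back: A note on the multi-party information complexity of AND.
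In \emph{APPROX--RANDOM}, 2009.

\bibitem[JMNR19]{JMNR}
M.~Joseph, J.~Mao, S.~Neel, and A.~Roth.
The role of interactivity in local differential privacy.
In \emph{IEEE Symposium on Foundations of Computer Science}, 2019. arXiv:1904.03564.

\bibitem[KN97]{KN}
E.~Kushilevitz and N.~Nisan.
\emph{Communication Complexity}.
Cambridge University Press, 1997.

\bibitem[VW96]{VW}
A.~W. van der Vaart and J.~A. Wellner.
\emph{Weak Convergence and Empirical Processes}.
Springer, 1996.

\end{thebibliography}

\end{document}
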